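# How Fast Deep ReLU Networks Become Linear: From Kernels to Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a trained ReLU network becomes linear along a ray $tv$ that leaves its training data. Xu et al. (2021) showed that, for two-layer networks in the neural tangent kernel (NTK) regime, the slope converges at rate $O(1/t)$, with a constant that depends on the training set in an unspecified way. We improve this theorem in two directions. First, we determine the worst-case rate in the NTK regime at every depth. In dimension $d$, the largest slope error per unit of RKHS norm, over all training sets in a fixed ball, has order exactly $\min\{d^{1/4}/t,\ d^{3/4}/t^2\}$. The constants do not depend on the number or separation of the samples, or on the training time. Second, we remove the kernel assumption. Infinitely wide networks of any depth, trained for any finite number of gradient steps in the feature-learning regime, also have rate $O(1/t^2)$, and this exponent is optimal. The second proof rests on neurons that the training data never activate.

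## 1 Introduction

A learned model is often queried far from its training examples. What does it predict there? For multilayer perceptrons (MLPs) with ReLU activation, Xu et al. (2021) found that the prediction approaches a linear function along every ray from the origin. Their main theorem treats two-layer networks in the NTK regime and bounds the error of the slope at distance $t$ by $O(1/t)$. Their experiments suggest more: linearity sets in very near the data, and it persists across depths and learning rates.

The rate $1/t$ does not explain these observations, because it has nothing to do with training. As we show in Section 2, it follows from a Lipschitz bound alone. Moreover, the constant in the theorem involves the coefficients of the fitted predictor, and it is not controlled as the training set grows.

We begin with the kernel regime and find the rate exactly, as a function of both distance and dimension. At every depth there are two phases. Up to distance about $\sqrt d$, the worst-case slope error is $d^{1/4}/t$. Beyond that it is $d^{3/4}/t^2$. The bound holds from any fixed distance outside the data ball, and the training set enters only through the norm of the predictor.

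We then turn to networks whose features move by order one during training, so that no kernel formula is available. We show that in each layer a positive fraction of the neurons stays inactive on the data throughout training and becomes active outside it. These neurons feed independent Gaussian noise to the next layer. The noise smooths the ReLU and gives the rate $1/t^2$.

In short, Theorem 1 gives matching upper and lower bounds in the kernel regime, and Theorem 2 gives the optimal exponent under feature learning. Both hold at all depths.

### 1.1 Related work

The closest result is Theorem 1 of Xu et al. (2021). Wu et al. (2022, Theorem 5) state linear extrapolation for deep networks in the NTK regime, without a rate. With biases, this linearity can only be asymptotic, as Eqn. (14) shows. Kim (2025) considers a different limit, in which the data move away from the origin. A fixed finite network is eventually linear on each ray (Hein et al., 2019), but that fact gives no bound that survives as the width grows.

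We use the spherical harmonic description of ReLU kernels (Bach, 2017; Bietti & Mairal, 2019; Bietti & Bach, 2021). The $j^{-3/2}$ decay of their Taylor coefficients appears in Chen & Xu (2021). We prove the versions that we need, since they must be uniform in dimension.

Our feature-learning limit is that of Yang & Hu (2021), and we rely on the master theorem of Yang (2020). The discontinuity of the ReLU derivative is an obstacle to applying it. Bergna et al. (2026) handle this by assuming that preactivations have no atom at zero. We prove that property for generic step sizes. Shevchenko et al. (2022) and Liang et al. (2026) describe the long-time solutions of shallow mean-field networks trained with noise and weight decay. We study deep networks with neither.

## 2 Preliminaries

The training set is $\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in B_R=\{x\in\mathbb R^d:|x|\le R\}$, and the loss is the squared loss. Networks have $L\ge1$ hidden layers and activation $\sigma(z)=\max(z,0)$, so $L=1$ is a two-layer network. We write $\hat x=(x,1)$.

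**Definition 1.** (Slope error). For a unit vector $v$, let $\beta_v=\lim_{t\to\infty}f(tv)/t$. The slope error of $f$ is $\operatorname{err}_f(t,v)=\big|\frac{d}{dt}f(tv)-\beta_v\big|$.

A decreasing bound on $\operatorname{err}_f(t,v)$ also bounds $\big|\frac{f(tv+hv)-f(tv)}h-\beta_v\big|$ for every $h>0$. The latter is the quantity studied by Xu et al.

Multiplying all biases of a ReLU network by $s$ gives a positively homogeneous function $F(x,s)$ with $f(x)=F(x,1)$. Hence $f(tv)=tF(v,1/t)$ and $\beta_v=F(v,0)$. With $s=1/t$,

$$\frac{d}{dt}f(tv)-\beta_v=F(v,s)-F(v,0)-s\,\partial_sF(v,s).\tag{1}$$

If $F(v,\cdot)$ is $M$-Lipschitz, the slope error is at most $2M/t$, however the weights were obtained. The single neurons $\sigma(1-x/t_0)$ show that a Lipschitz bound cannot give more. If instead $\partial_sF(v,\cdot)$ is $M$-Lipschitz, the error is at most $M/(2t^2)$.

## 3 How Deep Networks Extrapolate in the Kernel Regime

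### 3.1 The Exact Worst-Case Rate

We follow the conventions of Xu et al.: the bias enters through $\hat x$, and the initial output is zero. Let

$$\kappa_0(u)=\tfrac12+\tfrac1\pi\arcsin u,\qquad \kappa_1(u)=u\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2}.$$

Starting from $\Sigma_0=\Theta_0=u$, define $\Sigma_l=\kappa_1(\Sigma_{l-1})$ and $\Theta_l=\Sigma_l+\Theta_{l-1}\kappa_0(\Sigma_{l-1})$. Up to a constant factor, the NTK is (Jacot et al., 2018; Bietti & Mairal, 2019)

$$K(x,x')=|\hat x||\hat x'|\,\kappa\Big(\frac{\hat x\cdot\hat x'}{|\hat x||\hat x'|}\Big),\qquad \kappa=\frac{\Theta_L}{L+1}.$$

Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), with norm $\|\cdot\|$. A *kernel predictor* is any element of the span of the functions $K(\cdot,x_i)$. This includes kernel gradient descent and SGD at any time, ridge regression, and the minimum-norm interpolant.

**Theorem 1.** (Sharp rate of linear extrapolation). *Fix $L\ge1$ and $0<R<R'$, and let*

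$$\mathcal E_d(t)=\min\Big\{\frac{d^{1/4}}t,\ \frac{d^{3/4}}{t^2}\Big\}.$$

*There are $c,C>0$, depending only on $L,R,R'$, such that the following hold for every $d\ge1$, unit vector $v$, and $t\ge R'$.*

*(a) Every kernel predictor $f$ with training inputs in $B_R$ satisfies $\operatorname{err}_f(t,v)\le C\,\mathcal E_d(t)\,\|f\|$.*

*(b) There is a finite training set in $B_R$ whose minimum-norm interpolant $f\ne0$ satisfies $\operatorname{err}_f(t,v)\ge c\,\mathcal E_d(t)\,\|f\|$.*

We prove the two parts in Appendices B.1 and B.2.

### 3.2 Why Linearity Starts Close to the Data

Suppose the labels come from a target $g\in\mathcal H$. Gradient flow at time $\tau$ gives $f=(I-e^{-\tau S})g$ for a positive semidefinite operator $S$, so $\|f\|\le\|g\|$. Thus the single bound $C\mathcal E_d(t)\|g\|$ covers all sample sizes, sample positions and training times. Collecting more data inside $B_R$ cannot postpone linear behavior beyond this bound.

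This uniformity is the main difficulty. For one fixed training set, a Taylor expansion of each $K(\cdot,x_i)$ already gives $O(1/t^2)$. Its constant is the $\ell_1$ norm of the coefficients, which $\|f\|$ does not control when samples are close together. Nor does the bound hold on all of $\mathcal H$, where evaluating a derivative is an unbounded functional.

## 4 How Deep Networks Extrapolate When They Learn Features

We now consider an MLP of width $m$ with a bias in every hidden layer:

$$z^1=W^1\hat x,\qquad z^l=W^lh^{l-1}+b^l\quad(2\le l\le L),\qquad h^l=\sigma(z^l),\qquad f_m(x)=\tfrac1m\,a\cdot h^L .$$

**Definition 2.** (Feature-learning regime; Yang & Hu, 2021). All entries are initialized independently. Those of $W^1,b^l,a$ are $\mathcal N(0,1)$, and those of $W^2,\dots,W^L$ are $\mathcal N(0,1/m)$. Step $k=0,\dots,T-1$ is a gradient step on $\frac12\sum_{i\in I_k}(f_m(x_i)-y_i)^2$, for an arbitrary fixed batch $I_k$. The learning rate is $m\eta_k$ for $W^1,b^l,a$ and $\eta_k$ for the other matrices. We set $\sigma'(0)=0$.

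The infinite-width recursion, recalled in Appendix A.2, defines a deterministic predictor $f_\infty$ after $T$ steps.

**Theorem 2.** (Linear extrapolation with feature learning). *Fix $L,d,T$, a training set in $B_R$, the batches, and $R'>R$.*

*(a) For all step sizes and every unit vector $v$, we have $\operatorname{err}_{f_\infty}(t,v)=O(1/t^2)$ as $t\to\infty$.*

*(b) Suppose each $\eta_k$ avoids a certain finite set, which depends on $\eta_0,\dots,\eta_{k-1}$. Then the trained networks satisfy*

$$\sup_{x\in\mathbb R^d}\frac{|f_m(x)-f_\infty(x)|}{1+|x|}\longrightarrow0\quad\text{almost surely as }m\to\infty,$$

*and there is $C$ such that $\operatorname{err}_{f_\infty}(t,v)\le C/t^2$ for all unit vectors $v$ and all $t\ge R'$.*

*(c) The exponent is optimal. For $L=1$, one step of size $\eta$ on the sample $(0,1)$ gives $t^2\operatorname{err}_{f_\infty}(t,v)\to|4\eta+\eta^3|/(4\pi)$.*

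We prove this in Appendices B.3 and B.4.

**Role of the conditions.** The step sizes need not be small, the loss need not decrease, and the samples need not be separated. The finite exceptional sets only prevent a positive fraction of neurons from landing exactly on the ReLU kink. They exclude a Lebesgue null set of schedules, and part (a) covers those schedules too.

## 5 Conclusion

The rate $1/t$ reflects the architecture of ReLU networks, while wide trained networks have rate $1/t^2$, with or without feature learning. In the kernel regime we found the worst case up to constants, including a crossover at distance $\sqrt d$. In the feature-learning regime, our constant depends on the training run, and $T$ is fixed as the width grows. We do not obtain bounds there that are uniform in training time.

## A Theoretical Background

### A.1 The kernel on the sphere

Here and in Appendices B.1 and B.2, the constants $c,C$ and those implicit in $\asymp$ depend only on $L,R,R'$. They may change from line to line.

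Writing $f(x)=|\hat x|F(\hat x/|\hat x|)$ identifies kernel predictors isometrically with finite combinations of the functions $p\mapsto\kappa(p\cdot q)$ on $\mathbb S^d$. Here $q$ lies in the cap

$$\mathcal C=\{q\in\mathbb S^d:q\cdot e\ge(1+R^2)^{-1/2}\},\qquad e=(0,\dots,0,1).$$

From now on, $\mathcal H$ denotes the RKHS of $\kappa(p\cdot q)$ on the whole sphere. Let $J$ be the set of nonnegative integers if $L\ge2$, and $J=\{1\}\cup\{0,2,4,\dots\}$ if $L=1$.

**Lemma 1.** *We have $\kappa(u)=\sum_{j\in J}\alpha_ju^j$, where $\sum_j\alpha_j=1$, $\alpha_j\ge c(j+1)^{-3/2}$ for $j\in J$, and $\sum_{j\le N}j\alpha_j\le C\sqrt N$.*

*Proof.* The function $\kappa_0$ has nonnegative Taylor coefficients. So does $\kappa_1$, since $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Hence so does $\kappa$, and $\kappa(1)=1$.

The odd part of $\Theta_1$ is $u$. Its even part dominates $(1+u\arcsin u)/\pi$ coefficientwise, and the even coefficients of this function have order $(j+1)^{-3/2}$. For $L\ge2$, $\Theta_L$ dominates $2^{2-L}\Theta_1\kappa_0(\kappa_1)$, and hence $c(1+u)\Theta_1$. This proves the lower bound.

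On $[0,1]$ we have $u\le\kappa_1(u)\le1$ and $1-\kappa_0(u)\le C\sqrt{1-u}$. The recursion then gives $\sum_j\alpha_j(1-u^j)=1-\kappa(u)\le C\sqrt{1-u}$. Take $u=1-1/N$ and use $1-u^j\ge j/(2N)$ for $j\le N$. ∎

Give $\mathbb S^d$ the uniform probability measure. The spherical harmonics of degree $k$ form a space of dimension $D_k\le\binom{k+d}d\le e^d(1+k/d)^d$, on which $\|Y\|_\infty\le\sqrt{D_k}\|Y\|_{L^2}$. A kernel $g(p\cdot q)$ acts on this space as the scalar $\hat g_k=\int g(p\cdot q)P_k(p\cdot q)\,dq$, where $P_k$ is the Gegenbauer polynomial with $|P_k|\le P_k(1)=1$. Put $\mu_k=\hat\kappa_k$. If $G\in\mathcal H$ has harmonic components $G_k$, then $\|G\|^2=\sum_{\mu_k>0}\|G_k\|_{L^2}^2/\mu_k$.

**Lemma 2.** *For $k\notin J$, $\mu_k=0$. For $k\in J$,*

$$\mu_k\ge\alpha_k2^{-k}\binom{k+d}{k}^{-1}\qquad\text{and}\qquad\mu_k\ge C^{-d}(1+k/d)^{-7d}.\tag{2}$$

*Proof.* By Rodrigues' formula, the $k$-th eigenvalue of $u^j$ vanishes unless $j=k+2i$ for an integer $i\ge0$. In that case it equals

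$$2^{-j}\binom ji\frac{(k+i)!}{(\frac{d+1}2)_{k+i}}\ \ge\ 2^{-j}\binom ji\binom{j+d}d^{-1},$$

where $(\cdot)_n$ is the rising factorial. This proves the vanishing statement. Taking $i=0$ gives the first bound, and also the second for $k\le1$.

For $k\ge2$, take $i=\lceil k^2/d\rceil$. Then $j\in J$, $k^2/j\le d$, and $1+j/d\le3(1+k/d)^2$. The entropy bound for binomial coefficients gives $2^{-j}\binom ji\ge e^{-k^2/j}/(j+1)$. Therefore

$$\mu_k\ge c(j+1)^{-5/2}e^{-2d}(1+j/d)^{-d}\ge C^{-d}(1+k/d)^{-2d-5}.\qquad∎$$

### A.2 The feature-learning limit

We use the following theorem of Yang (2020, Theorem 2.10, Box 1 and Remark 2.12).

**Master theorem.** *Start with finitely many independent standard Gaussian vectors in $\mathbb R^m$ and independent $m\times m$ matrices with i.i.d. $\mathcal N(0,1/m)$ entries. Generate finitely many vectors by applying fixed polynomially bounded coordinatewise maps, and by multiplying with the matrices or their transposes. Each vector $h$ has a limit random variable $H$ such that coordinate averages of polynomially bounded functions of the vectors converge almost surely to the corresponding expectations. Coordinatewise maps act directly on the limit variables. The limit of $Wh$ is*

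$$\Gamma_W(H)+\sum_{i,j}Y_i\,(Q^+)_{ij}\,\mathbb E[\Gamma_{W^\top}(Y_j)H],\qquad Q_{ij}=\mathbb E[Y_iY_j],\tag{3}$$

*where $W^\top y_i$ are the earlier products with $W^\top$. The same rule holds with $W$ and $W^\top$ exchanged. Each family $\Gamma_W$ or $\Gamma_{W^\top}$ is centered Gaussian with $\mathbb E[\Gamma(H)\Gamma(H')]=\mathbb E[HH']$. These families and the limits of the initial vectors are mutually independent.*

Write $\langle h,h'\rangle_m=h\cdot h'/m$, with norm $\|\cdot\|_m$. Backpropagation computes

$$\delta^L=\mathbf 1[z^L>0]\odot a,\qquad\delta^l=\mathbf 1[z^l>0]\odot(W^{l+1})^\top\delta^{l+1}.$$

Let $\iota=(k,i)$ index the use of sample $i$ at step $k$, with residual $r_\iota$ and step size $\eta_\iota=\eta_k$. It changes $(W^1,W^l,b^l,a)$ by

$$-\eta_\iota r_\iota\Big(\delta^1_\iota\hat x_i^\top,\ \ \tfrac1m\delta^l_\iota(h_\iota^{l-1})^\top,\ \ \delta_\iota^l,\ \ h_\iota^L\Big).$$

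Writing $\iota<k$ for the uses before step $k$, we have

$$W_k^lh+sb_k^l=W_0^lh+sb_0^l-\sum_{\iota<k}\eta_\iota r_\iota\big(\langle h_\iota^{l-1},h\rangle_m+s\big)\delta_\iota^l.\tag{4}$$

The product $(W^l_k)^\top\delta$ expands in the same way.

The *frozen program* performs these computations, but replaces each residual and each inner product, in order of appearance, by its deterministic limit. The master theorem applies to it. We write $Z^l_\iota,H^l_\iota,\Delta^l_\iota,B^l,A_k$ for the limits of $z^l_\iota,h^l_\iota,\delta^l_\iota,b^l_0,a_k$. We write $w_k\in\mathbb R^{d+1}$ for the limit of a row of $W_k^1$, and $\Gamma^l=\Gamma_{W_0^l}$. Appending a forward pass at $p=(x,s)$ defines

$$F_\infty(p)=\mathbb E[A_TH^L(p)],\qquad f_\infty(x)=F_\infty(x,1).$$

The *seeds* of layer $l$ are the following Gaussian variables used during training:

- $w_0$ if $l=1$, and otherwise $B^l$ and the $\Gamma^l(H^{l-1}_\iota)$;
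- $A_0$ if $l=L$, and otherwise the Gaussians attached to $(W_0^{l+1})^\top$.

Write the seeds as linear functions of a finite-dimensional standard Gaussian vector $\xi$. The *training variables* of layer $l$ are its seeds and the other limit variables computed in that layer during training. A *cell* is an event of positive probability that specifies all the indicators $\mathbf 1[Z^l_\iota>0]$ computed so far. By induction using (3) and (4), **every training variable is a linear form in $\xi$ on each of the finitely many cells.**

## B Proofs

### B.1 Proof of Theorem 1(a)

**Proof outline.** We replace $\kappa$ by a smooth function that takes the same values between the ray and the data. This is in the spirit of finite-range decompositions (Brydges et al., 2004). The smooth function is a Taylor polynomial of degree $O(d)$ plus a negligible term. It turns the slope error into a bounded functional on $\mathcal H$.

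**The slope functional.** Let $p_\vartheta=(v\cos\vartheta,\sin\vartheta)$, $\theta=\operatorname{arccot}t$, and $\lambda=\sin^2\theta=1/(1+t^2)$. For $\vartheta\in[0,\theta]$ and $q\in\mathcal C$, the angle between $p_\vartheta$ and $q$ lies between $\arctan R'-\arctan R$ and $\pi/2+\arctan R$. Hence

$$|p_\vartheta\cdot q|\le\rho\tag{5}$$

for some $\rho\in[1/2,1)$ depending only on $R,R'$.

Let $G$ be a function for which $\varphi(\vartheta)=G(p_\vartheta)$ is smooth on $[0,\theta]$. Define

$$\ell(G)=\varphi(\theta)\cos\theta-\varphi'(\theta)\sin\theta-\varphi(0)=-\int_0^\theta(\varphi+\varphi'')\sin\vartheta\,d\vartheta.\tag{6}$$

Differentiating $f(tv)=\sqrt{1+t^2}\,F(p_\theta)$ shows that $\operatorname{err}_f(t,v)=|\ell(F)|$.

Let $n_k$ be the squared norm of $\ell$ on the degree-$k$ harmonics, equipped with the $L^2$ norm. These restrict to trigonometric polynomials of degree at most $k$ in $\vartheta$. Bernstein's inequality, (6), and $1-\cos\theta\le\lambda$ give

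$$n_k\le\lambda^2D_k(k^2+1)^2\le\lambda^2C^d(1+k/d)^{d+4}.\tag{7}$$

**The polynomial part.** Let $\kappa^N(u)=\sum_{j\le N}\alpha_ju^j$, with eigenvalues $\mu_k^N$. These satisfy $0\le\mu^N_k\le\mu_k$ and vanish for $k>N$. Put $\psi(x)=\min(x,x^2)$. We claim that for $N\ge2$,

$$\sum_k\mu_k^Nn_k\asymp N^{-1/2}\psi(N\lambda).\tag{8}$$

Apply $\ell$ in both variables of $\kappa^N(p\cdot q)$. This shows that the left side equals $\sum_{j\le N}\alpha_j\omega_j$, where $\omega_j=|\ell(p\mapsto p^{\otimes j})|^2$. We have $\omega_0=(1-\cos\theta)^2\le\lambda^2$. For $j\ge1$, expand the tensor power of $p_0=p_\theta\cos\theta-p_\theta'\sin\theta$ in the orthonormal pair $p_\theta,p'_\theta$. Grouping terms by the number of factors $p'_\theta$ gives

$$\omega_j=(1-\lambda+j\lambda)(1-\cos^{j-1}\theta)^2+\mathbb P\big(\mathrm{Bin}(j,\lambda)\ge2\big).$$

The square and the probability are each at most $\min(1,j^2\lambda^2)$, so $\omega_j\le3\psi(j\lambda)$. Now let $j\ge2$. If $j\lambda\le1$, the probability is at least $\binom j2\lambda^2(1-\lambda)^{j-2}\ge(j\lambda)^2/12$. If $j\lambda\ge1$, the first term is at least $j\lambda(1-e^{-1/4})^2$. Thus $\omega_j\asymp\psi(j\lambda)$ for $j\ge2$.

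The upper bound in (8) follows from $\psi(j\lambda)\le(j/N)\psi(N\lambda)$ and Lemma 1. The lower bound follows by summing over even $j\in[N/2,N]$. When $N\asymp d$, both sides of (8) have order $\mathcal E_d(t)^2$.

**The remainder.** Set $\varepsilon=(1-\rho)/4$. We use a cutoff of Ehrenpreis type (Hörmander, 1983, §1.4). Convolve the indicator of $\{|u|\le\rho+3\varepsilon/2\}$ with $8d$ copies of a fixed smooth even probability density, rescaled to have support in $\{|u|\le\varepsilon/(16d)\}$. The result $\chi$ is even and takes values in $[0,1]$. It equals $1$ for $|u|\le\rho+\varepsilon$ and vanishes for $|u|\ge\rho+2\varepsilon$. Placing each derivative on a different factor gives $|\chi^{(i)}|\le(Cd)^i$ for $i\le8d$.

Let $g=\chi\cdot(\kappa-\kappa^N)$. On the complex disc of radius $1-\varepsilon$ we have $|\kappa-\kappa^N|\le(1-\varepsilon)^N$. Cauchy's estimates and the product rule give

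$$\|g^{(i)}\|_\infty\le(C_1d)^i(1-\varepsilon)^N\qquad(i\le8d),$$

with $C_1\ge1$ independent of $N$ and $d$.

On functions of $u=p\cdot q$, the spherical Laplacian is $\mathcal Lg=(1-u^2)g''-d\,u\,g'$. It satisfies

$$(\mathcal Lg)^{(i)}=(1-u^2)g^{(i+2)}-(2i+d)ug^{(i+1)}-i(i+d-1)g^{(i)}.$$

So for $r\le8d$, applying $d^2-\mathcal L$ multiplies the norm $\max_{i\le r}(C_1d)^{-i}\|g^{(i)}\|_\infty$ by at most $Cd^2$, while lowering $r$ by two. Hence $\|(d^2-\mathcal L)^{4d}g\|_\infty\le(Cd^2)^{4d}(1-\varepsilon)^N$. On degree $k$, the operator $d^2-\mathcal L$ has eigenvalue $d^2+k(k+d-1)\ge(d+k)^2/2$. Therefore

$$|\hat g_k|\le C^d(1-\varepsilon)^N(1+k/d)^{-8d}.\tag{9}$$

If $L=1$, then $g$ is even. Thus in all cases $\hat g_k=0$ for $k\notin J$. Combining (2), (7) and (9),

$$\sum_{k\in J}\frac{\hat g_k^2n_k}{\mu_k}\le\lambda^2C^d(1-\varepsilon)^{2N}\sum_{k\ge0}(1+k/d)^{4-8d}\le\lambda^2,\tag{10}$$

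once we fix $N=\lceil C_2d\rceil$ with $C_2\ge2$ large enough.

**A bounded functional.** Let $\tilde\kappa=\kappa^N+g$, with eigenvalues $\tilde\mu_k=\mu_k^N+\hat g_k$. For $G\in\mathcal H$ define

$$\Lambda(G)=\sum_{k\in J}\frac{\tilde\mu_k}{\mu_k}\,\ell(G_k).$$

Cauchy–Schwarz, the inequality $(\mu_k^N)^2/\mu_k\le\mu_k^N$, (8) and (10) give

$$\|\Lambda\|\le\Big(\sum_k\mu_k^Nn_k\Big)^{1/2}+\lambda\le C\,\mathcal E_d(t).\tag{11}$$

Take $G(p)=\kappa(p\cdot q)$ with $q\in\mathcal C$. Then $G_k=\mu_kD_kP_k(p\cdot q)$, so $\Lambda(G)$ is obtained by applying $\ell$ termwise to the harmonic series of $\tilde\kappa(p\cdot q)$. By (9) and Bernstein's inequality, this series converges in $C^2$ along the circle $p_\vartheta$. Also, $\tilde\kappa=\kappa$ for $|u|\le\rho+\varepsilon$. By (5), we get $\Lambda(G)=\ell(G)$. By linearity,

$$\ell(F)=\Lambda(F)\quad\text{for every kernel predictor }F.\tag{12}$$

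Together, (11) and (12) prove part (a). ∎

### B.2 Proof of Theorem 1(b)

**Proof outline.** By (8), some polynomial of degree at most a small multiple of $d$ has the required slope error. We show that its values on $\mathcal C$ determine it almost completely. Interpolants of those values therefore inherit its slope error.

Call a function on $\mathbb S^d$ *symmetric* if it is invariant under the orthogonal maps that fix $(v,0)$ and $e$.

**Lemma 3.** *There are $c_*>0$ and $d_0$, depending only on $R$, with the following property. If $d\ge d_0$ and $G\in\mathcal H$ is symmetric and vanishes on $\mathcal C$, then $\|G\|_{L^2}\le e^{-c_*d}\|G\|$.*

*Proof.* Assume $\|G\|=1$. The feature map $(\sqrt{\alpha_j}\,p^{\otimes j})_j$ gives a representation

$$G(p)=\sum_j\sqrt{\alpha_j}\langle T_j,p^{\otimes j}\rangle,\qquad\sum_j|T_j|^2=1.$$

In particular $\sum_j\sqrt{\alpha_j}|T_j|\le1$.

Write $p=(u,\sqrt{1-u\cdot u}\;o)$, where $u\in\mathbb R^2$ holds the coordinates along $(v,0)$ and $e$, and $o\in\mathbb S^{d-2}$. By symmetry we may average over uniform $o$:

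$$G(u)=\sum_j\sqrt{\alpha_j}\langle T_j,\Phi_j(u)\rangle,\qquad\Phi_j(u)=\mathbb E_o\,p^{\otimes j}.$$

Odd powers of the square root cancel, so $\Phi_j$ is a polynomial in $u$. For $u\in\mathbb C^2$, its Hermitian norm satisfies

$$|\Phi_j(u)|^2=\mathbb E\big(|u|^2+|1-u\cdot u|\,\zeta\big)^j,\tag{13}$$

where $\zeta$ is one coordinate of a uniform point on $\mathbb S^{d-2}$. For even $M$, we have $\|\zeta\|_{L^M}\le\sqrt{M/(d-1)}$.

Fix radii with $\max\{1/2,(1+R^2)^{-1/2}\}<r<r_1<1$. Let $M$ be the largest even integer with $2\sqrt{M/(d-1)}\le1-r_1^2$. Then $M\asymp d$ for large $d$. Let $Q$ be the part of the series for $G$ with $j\le M$. We have two bounds.

- For complex $|u|\le r_1$ and $j\le M$, (13) and Minkowski's inequality give $|\Phi_j|\le1$. Hence $|Q|\le1$ there.
- For real $|u|\le r$, the base in (13) lies in $[-1,1]$. For $j>M$ this gives $|\Phi_j|^2\le(r^2+1-r_1^2)^M$. Hence $|G-Q|\le e^{-cd}$ there.

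The real disc $\{|u|\le r\}$ contains a smaller disc $U$, depending only on $R$, on which $u_2>(1+R^2)^{-1/2}$. On $U$ we have $G=0$, so $|Q|\le e^{-cd}$.

Take a real point $u_*$ with $|u_*|\le1/2$, and complexify a line through $u_*$ and the center of $U$. This line meets $\{|u|\le r_1\}$ in a disc, which we rescale to the unit disc. Then $u_*$ and a diameter of $U$ both lie in $[-r/r_1,r/r_1]$, and the length of that diameter is bounded below. Its harmonic measure seen from $u_*$ is therefore at least some $\nu_0(R)>0$. The two-constants theorem (Ransford, 1995, §4.3) gives $|Q(u_*)|\le e^{-\nu_0cd}$.

Thus $|G|\le2e^{-\nu_0cd}$ on $\{|u|\le1/2\}$. The rest of the sphere has measure $(3/4)^{(d-1)/2}$, and $|G|\le1$ everywhere. The lemma follows. ∎

**Large dimensions.** Let $c_0=\min(c_*,1/10)$. By Lemma 1 and the first bound in (2), there is $\nu>0$ such that, for large $d$,

$$\mu_k\ge e^{-c_0d}\qquad\text{for all }k\in J\text{ with }k\le N':=\lfloor\nu d\rfloor.$$

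Let $\Psi\in\mathcal H$ represent the functional $G\mapsto\sum_{k\le N'}\ell(G_k)$. It is symmetric, has degree at most $N'$, and satisfies $\ell(\Psi_k)=\mu_kn_k$ for $k\le N'$. By (8),

$$\|\Psi\|^2=\sum_{k\le N'}\mu_kn_k\ge\sum_k\mu_k^{N'}n_k\ge c\,\mathcal E_d(t)^2.$$

In particular, (11) gives $\|\Lambda\|\le C\|\Psi\|$.

The difference $\kappa-\tilde\kappa=(1-\chi)(\kappa-\kappa^N)$ is bounded by $1$ and vanishes for $|u|\le1/2$. So $|\mu_k-\tilde\mu_k|\le(3/4)^{(d-1)/2}$. For large $d$, this is at most $\mu_k/2$ whenever $k\in J$ and $k\le N'$. It follows that $\Lambda(\Psi)\ge\|\Psi\|^2/2$.

Let $P$ be the orthogonal projection onto the closed span of the functions $p\mapsto\kappa(p\cdot q)$, $q\in\mathcal C$. This span is invariant under the symmetries, so $G=\Psi-P\Psi$ is symmetric. It also vanishes on $\mathcal C$. By Lemma 3,

$$\|G\|^2=\langle G,\Psi\rangle\le e^{c_0d/2}\|G\|_{L^2}\|\Psi\|\le e^{-c_*d/2}\|G\|\,\|\Psi\|.$$

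Hence, for large $d$,

$$\Lambda(P\Psi)\ge\big(\tfrac12-Ce^{-c_*d/2}\big)\|\Psi\|^2\ge\tfrac13\|\Psi\|^2.$$

Take a dense sequence $x_i\in B_R$, with labels $y_i=|\hat x_i|\Psi(\hat x_i/|\hat x_i|)$. The minimum-norm interpolant $F_n$ of the first $n$ samples is the projection of $\Psi$ onto the span of their kernel functions. So $F_n\to P\Psi$ in $\mathcal H$, and $\|F_n\|\le\|\Psi\|$. For large $n$, (12) gives

$$\ell(F_n)=\Lambda(F_n)\ge\tfrac14\|\Psi\|^2\ge c\,\mathcal E_d(t)\|F_n\|.$$

**Bounded dimensions.** For the remaining $d$, we have $\mathcal E_d(t)\asymp t^{-2}$. The single sample $(0,1)$ has interpolant $F(p)=\kappa(p\cdot e)$, of norm $1$. By (6),

$$-\ell(F)=\alpha_0(1-\cos\theta)+\cos\theta\sum_{j\ge2}(j-1)\alpha_j\sin^j\theta\ \ge\ \frac{\alpha_0}{2(1+t^2)}.\tag{14}$$

This proves part (b). ∎

### B.3 Proof of Theorem 2: convergence of finite networks

Let $V_k^l$ be the linear span of the variables $H^l_\iota$ used up to and including step $k$. For $l\ge2$, the rule that sends the limit of $h$ to the limit of $W_0^lh$ is a well-defined linear map on $V_k^{l-1}$. Indeed, $\|W_0^l\|_{\rm op}$ is almost surely bounded in $m$, so $\|h\|_m\to0$ implies $\|W_0^lh\|_m\to0$.

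The limit of (4) therefore defines a linear map $\mathcal W_k^l$ from $X_k^l=V_k^{l-1}\times\mathbb R$ to random variables. For the first layer, put $X_k^1=\mathbb R^{d+1}$ and $\mathcal W_k^1(p)=w_k\cdot p$.

**Lemma 4.** (No atoms). *Suppose each $\eta_k$ avoids a certain finite set depending on $\eta_0,\dots,\eta_{k-1}$. Then $\mathcal W_k^l(x)\ne0$ almost surely for each nonzero $x\in X_k^l$. This holds for all $l$ when $k<T$, and for $l=1$ when $k=T$.*

*Proof.* We use induction on $k$. For $k=0$, the variables $w_0\cdot p$ and $\Gamma^l(H)+sB^l$ are nondegenerate Gaussians.

On $X_k^l$ we have $\mathcal W_{k+1}^l=\mathcal W_k^l-\eta_k\mathcal U$ for a linear map $\mathcal U$. The maps $\mathcal W_k^l$ and $\mathcal U$, and the cells through step $k$, do not depend on $\eta_k$. On a cell, write $\mathcal W_k^l(x)=Mx\cdot\xi$ and $\mathcal U(x)=M'x\cdot\xi$. The matrix $M$ is injective by the induction hypothesis. So some maximal minor of $M-\eta M'$ is a nonzero polynomial in $\eta$. We exclude its roots, for each cell and each layer. A nonzero linear form in $\xi$ is almost surely nonzero, so the claim holds for $\mathcal W_{k+1}^l$ on $X_k^l$.

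It remains to treat $l\ge2$ and $(H,s)\in X_{k+1}^l$ with $H\notin V_k^{l-1}$. Let $H^\perp\ne0$ be the component of $H$ orthogonal to $V_k^{l-1}$. By (3) and (4), $\mathcal W_{k+1}^l(H,s)$ is the sum of $\Gamma^l(H^\perp)$ and a function of the seeds used through step $k$. The Gaussian $\Gamma^l(H^\perp)$ is nondegenerate and independent of those seeds, so the sum has no atom. ∎

Call a schedule as in Lemma 4 *admissible*. For such a schedule, every $Z^l_\iota$ is almost surely nonzero, since its bias coordinate is $s=1$.

**Comparison with the frozen program.** Run the true training and the frozen program from the same initialization, and mark frozen vectors with a bar. We show, operation by operation, that almost surely their vectors differ by $o(1)$ in $\|\cdot\|_m$ and their scalars differ by $o(1)$.

The frozen vectors have bounded norms by the master theorem. So the property is preserved by inner products, linear combinations, $\sigma$, and multiplication by $W_0^l$ or its transpose. The only other operation is gating. For any $\varepsilon>0$,

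$$\big\|\mathbf 1[z>0]\odot g-\mathbf 1[\bar z>0]\odot\bar g\big\|_m\le\|g-\bar g\|_m+\varepsilon^{-2}\|z-\bar z\|_m+\big\|\bar g\odot\mathbf 1\big[|\bar z|\le\varepsilon\text{ or }|\bar g|>1/\varepsilon\big]\big\|_m .$$

As $m\to\infty$, the first two terms vanish, and the last converges by the master theorem. Its limit tends to zero with $\varepsilon$, by Lemma 4 and dominated convergence. This completes the induction.

Let $F_m$ be the homogeneous extension of the trained $f_m$. A forward pass involves no gating, so $F_m(p)\to F_\infty(p)$ almost surely for each $p$. The update formulas show that $m^{-1/2}\|W_T^1\|_{\rm op}$, $\|W_T^l\|_{\rm op}$ for $l\ge2$, $\|b_T^l\|_m$ and $\|a_T\|_m$ are almost surely bounded. So the $F_m$ are equi-Lipschitz, and $F_\infty$ is Lipschitz. Convergence on a countable dense set then gives uniform convergence on $\mathbb S^d$. By homogeneity, this is the convergence statement in (b). ∎

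### B.4 Proof of Theorem 2: the rate

For now the step sizes are arbitrary. Fix $v$, let $s\in[0,1/R']$, and write $Z^l(s)$ and $H^l(s)$ for the limit variables of the final forward pass at $(v,s)$.

**Form of the forward pass.** In the first layer, $Z^1(s)=w_T\cdot(v,s)$. For $l\ge2$, let $E_1,E_2,\dots$ be an orthonormal basis of the finite-dimensional space $V_{T-1}^{l-1}$. The squared distance of $H^{l-1}(s)$ from that space is

$$\tau_l(s)^2=\mathbb E[H^{l-1}(s)^2]-\sum_j\mathbb E[E_jH^{l-1}(s)]^2.\tag{15}$$

Split $\Gamma^l(H^{l-1}(s))$ according to this projection. By (3) and (4),

$$Z^l(s)=\mathbf c_l(s)\cdot\mathbf X_l+\tau_l(s)\,\gamma.\tag{16}$$

Here $\mathbf X_l$ is a fixed vector of training variables of layer $l$. Each entry of $\mathbf c_l(s)$ is a fixed linear combination of $s$ and of moments $\mathbb E[UH^{l-1}(s)]$, where $U$ is a training variable of layer $l-1$. For each $s$, the variable $\gamma$ is standard Gaussian and independent of all training variables of layer $l$.

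**Lemma 5.** (Inactive neurons supply noise). *We have $\tau_l(s)>0$ for $2\le l\le L$ and $s\in[0,1/R']$.*

*Proof.* Define the events

$$\mathcal D_1=\{w_0\cdot\hat x_i<0\text{ for all }i\},\qquad\mathcal D_l=\{\Gamma^l(H_\iota^{l-1})+B^l<0\text{ for all }\iota\}\quad(l\ge2).$$

Each $Z_\iota^l$ is the Gaussian appearing in $\mathcal D_l$, plus a linear combination of the variables $\Delta^l$ from earlier steps. Each $\Delta^l_\iota$ contains the factor $\mathbf 1[Z_\iota^l>0]$. By induction over the steps, $H_\iota^l=\Delta_\iota^l=0$ on $\mathcal D_l$ for all $\iota$. Every element of $V^l_{T-1}$ therefore vanishes on $\mathcal D_l$, and

$$\tau_{l+1}(s)^2\ge\mathbb E\big[H^l(s)^2\,\mathbf 1_{\mathcal D_l}\big].$$

It suffices to show that $\mathbb P(\mathcal D_l\cap\{Z^l(s)>0\})>0$.

On $\mathcal D_1$ we have $w_T=w_0$. Choose $R<R''<R'$. The vector $w=(v,-R'')$ satisfies $w\cdot\hat x_i<0$ for all $i$, and $w\cdot(v,s)>0$. These inequalities hold on a neighborhood of $w$, which proves the claim for $l=1$.

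For $l\ge2$, we have $\mathbb P(\mathcal D_l)>0$ because $B^l$ is a Gaussian independent of $\Gamma^l$. By induction, $\tau_l(s)>0$. By (16), $Z^l(s)$ is then positive with positive conditional probability, given the training variables. ∎

**Regularity of the moments.** We claim that on some interval $[0,s_0]$ with $s_0>0$, the functions

$$s\mapsto\mathbb E[UH^l(s)]\qquad\text{and}\qquad s\mapsto\mathbb E[H^l(s)^2]\tag{17}$$

have Lipschitz derivatives, for every layer $l$ and each of its training variables $U$.

*First layer.* The second function has a Lipschitz derivative because $\sigma^2$ does. For the first, consider a cell $\mathcal A$. On it, $Z^1(s)=(q+sq')\cdot\xi$ for fixed vectors $q,q'$. If $q=0$, the contribution of $\mathcal A$ is linear in $s\ge0$.

Otherwise, choose $s_0\le1/R'$ so that $|q+sq'|$ is bounded below on $[0,s_0]$. The contribution of $\mathcal A$ then has derivative

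$$\mathbb E\big[\mathbf 1_{\mathcal A}\,U\,(q'\cdot\xi)\,\mathbf 1[(q+sq')\cdot\xi>0]\big].$$

We have $|U\,(q'\cdot\xi)|\le C|\xi|^2$, and $|\xi|$ is independent of $\xi/|\xi|$. So the values of this derivative at $s$ and $s'$ differ by at most a constant times the angle between $q+sq'$ and $q+s'q'$. That angle is $O(|s-s'|)$. Summing over the finitely many cells proves the claim for $l=1$.

*Later layers.* Assume the claim for layer $l-1$. Then $\mathbf c_l$ has a Lipschitz derivative. So does $\tau_l$, by (15) and Lemma 5. For $i=1,2$, the function $(\mu,\tau)\mapsto\mathbb E\,\sigma(\mu+\tau\gamma)^i$ is smooth on $\{\tau>0\}$. Its derivatives grow at most polynomially in $\mu$, locally uniformly in $\tau$. Training variables have moments of all orders, so

$$\mathbb E[U\sigma(\mathbf c\cdot\mathbf X_l+\tau\gamma)]\qquad\text{and}\qquad\mathbb E[\sigma(\mathbf c\cdot\mathbf X_l+\tau\gamma)^2]$$

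are smooth functions of $(\mathbf c,\tau)$ on $\{\tau>0\}$. By (16), the functions in (17) are their compositions with $(\mathbf c_l(s),\tau_l(s))$. This proves the claim.

**Part (a).** Take $l=L$ and $U=A_T$. Then $\partial_sF_\infty(v,\cdot)$ is Lipschitz on $[0,s_0]$, and (1) gives the rate $O(1/t^2)$.

**Uniform bound in part (b).** For an admissible schedule, Lemma 4 shows that on each first-layer cell, $q+sq'=M(v,s)$ for an injective matrix $M$. So $|q+sq'|$ is bounded below uniformly in $v$ and $s$. We may take $s_0=1/R'$, and the first-layer bounds are uniform in $v$.

By induction over the layers, $\mathbf c_l$ and $\tau_l$ are continuous in $(v,s)$. By Lemma 5, they map the compact set $\mathbb S^{d-1}\times[0,1/R']$ into a compact subset of $\{\tau>0\}$. The bounds in the later layers are therefore uniform too. Now (1) gives $\operatorname{err}_{f_\infty}(t,v)\le C/t^2$ for all $v$ and all $t\ge R'$.

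**Part (c).** Let $b$ be the bias coordinate of $w_0$. The initial limiting output is $0$, so the residual is $-1$. One step gives

$$A_1=A_0+\eta\sigma(b),\qquad b_1=b+\eta A_0\mathbf 1[b>0],$$

and leaves the other coordinates of $w_0$ unchanged. Hence $F_\infty(v,s)=\mathbb E[A_1\sigma(\gamma+sb_1)]$, with $\gamma$ an independent standard Gaussian. This function is smooth in $s$, and

$$\partial_s^2F_\infty(v,0)=\frac{\mathbb E[A_1b_1^2]}{\sqrt{2\pi}}=\frac{\mathbb E\big[\mathbf 1[b>0]\,(2\eta b+\eta b^3+\eta^3b)\big]}{\sqrt{2\pi}}=\frac{4\eta+\eta^3}{2\pi}.$$

By (1), $t^2\operatorname{err}_{f_\infty}(t,v)$ converges to half the absolute value of this number. ∎
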